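# Learning Neural Networks in Sub-Exponential Time, Going Beyond Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Which neural networks can be learned when nothing is assumed about the inputs or the labels? For smooth activations and small weights, polynomial time suffices. For sharp activations, the known algorithms pay an essentially exponential price, either in the dimension $d$ or in the sharpness: $1/\varepsilon$ for ReLU, and the weight norm $B$ for sigmoids.

We show that both prices can be avoided. For every constant $\delta>0$, two-layer sigmoidal networks of any width are agnostically learnable, under every distribution, in time $\exp\big(d^{1/2+\delta}\cdot\mathsf{poly}(\log B,1/\varepsilon)\big)$. The bound extends to networks of any depth with $p$ first-layer neurons, at a cost of $\mathsf{poly}(p)$ in the exponent. It also gives time $\exp(O(\varepsilon^{-1+c}))$ for norm-bounded two-layer ReLU networks whenever $d\le\varepsilon^{-2+\delta}$.

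Our main tool is a regularity lemma. Reweighting any distribution or pseudo-distribution by a second-order stationary point of a quartic form on Fock space makes its cumulant tensors small.

# 1 Introduction

Allen-Zhu, Li and Liang [1] proved that overparameterized networks trained by SGD learn two- and three-layer targets with smooth activations. Their guarantee is agnostic and distribution-free, and its cost is governed by the Taylor coefficients of the target's activation. This leaves out ReLU targets, for which their bound is $2^{O(1/\varepsilon)}$, and they ask for a polynomial or sub-exponential one. It also leaves out sigmoids with large weights, which behave like thresholds.

Polynomial time is implausible in both cases [5, 9]. What remains is the following question.

*Can networks with sharp activations be learned in sub-exponential time, with no assumption on the data?*

## 1.1 How Fast Can Sharp Networks Be Learned?

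Two general methods are known. The first approximates the activation by a polynomial and runs a kernel method. It takes time $\exp(\widetilde O(B))$ for sigmoids of weight norm $B$ [17], and $\exp(O(1/\varepsilon))$ for ReLU [9]. The second searches a net of weight vectors in time $\exp(\widetilde O(d))$. On the Boolean cube, a recent preprint [19] improves the latter to $2^{O(d/\log\log d)}$ for compositions of halfspaces.

**Our Result.** We replace the exponent $d$ by $d^{1/2+\delta}$. From the unlabeled inputs alone, we compute a feature space of dimension $\exp(d^{1/2+\delta}\,\mathsf{poly}(\log B,1/\varepsilon))$ that approximates every neuron at once, on average over these inputs. Learning is then convex regression.

**Our Contributions.**

- We learn two-layer sigmoidal networks of any width within this time (Theorem 1). For constant $\varepsilon$ and $B\le 2^{d^{o(1)}}$, the exponent can be brought arbitrarily close to $1/2$.
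- We obtain a sub-exponential bound for the ReLU targets asked about in [1], in every dimension $d\le\varepsilon^{-2+\delta}$ (Theorem 2). Random projection makes $d\approx\varepsilon^{-2}$ the general case. *We do not reach that endpoint.*
- We go beyond two layers (Theorem 3). In particular, any Boolean function of $p$ halfspaces with polynomially bounded integer weights is agnostically learnable on the cube in time $\exp(d^{1/2+\delta}\,\mathsf{poly}(p/\varepsilon))$.

Our learner is not SGD on a network. It uses semidefinite programming.

**Other Related Works.** Alman, Patel and Servedio [2] learn functions of $p$ halfspaces in time $2^{\sqrt d(\log d)^{O(p)}}$ from *noiseless* labels. We nearly match their exponent for arbitrary labels, with polynomial dependence on $p$. On the other hand, [2] and [19] need no bound on the weights. Diakonikolas, Kane and Ren [6] learn disjunctions agnostically in time $2^{\widetilde O(d^{1/3})}$.

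## 1.2 Why Does $\sqrt d$ Suffice?

Whiten the inputs and scale a neuron so that $Z=\langle w,x\rangle+b$ has variance one. Then $Z$ has range about $\sqrt d$, so a polynomial of degree about $\sqrt d$ computes its sign outside a thin slab. The difficulty is that much of the data may lie in the slab. We handle this in three steps.

- At a cost of $\exp(\widetilde O(t))$, both the data and any prior on $w$ can be reweighted so that their high-order cumulant tensors are small (Section 6.2).
- Once $t$ is slightly larger than $\sqrt d$, the inner product of two such vectors either has small variance or avoids thin slabs (Section 6.3).
- In the second case we are done, and in the first we whiten again and recurse. The argument also applies to pseudo-distributions, which lets an algorithm treat all $w$ simultaneously (Section 6.4).

Several ingredients have precedents. Reweighting pseudo-distributions at degree about $\sqrt d$ is due to Barak, Kothari and Steurer [3], who built on Lovett [13]. Iterating a Poincaré inequality to control moment tensors appears in Kothari and Steinhardt [12] and Liu and Li [14]. Jiang, Lee and Vempala [11] connect such inequalities to the normality of inner products of log-concave vectors. Lemma 6.4 is a quantitative relative of Marcinkiewicz's theorem [15].

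## 1.3 Roadmap

Section 2 fixes notation. Sections 3 and 4 state the results for two-layer and deeper networks, and Section 5 lists what remains open. Section 6 states the main lemmas. The appendix proves everything.

# 2 Notations

Examples $(x,y)$ are drawn from an arbitrary distribution $\mathcal D$ with $x\in\mathbb R^d$ and $\|x\|_2\le1$. The loss $L(\cdot,y)$ is convex and 1-Lipschitz on $[-1,1]$, and $L(0,y)\in[0,1]$. We write $\mathsf{OPT}$ for the infimum of $\mathbb E\,L(F^*(x),y)$ over the concept class. Throughout, $\delta\in(0,1/2]$ is a constant, and $C$, $O(\cdot)$ and $\mathsf{poly}$ may depend on it. We count arithmetic operations on reals and allow symmetric eigendecomposition at polynomial cost.

For a finitely supported distribution $\mu$, a *weight* is a function $\omega$ from its support to $[0,1]$. The distribution proportional to $\omega\mu$ is $\mu_\omega$.

**Cumulants.** A random vector $z$ has moment tensors $m_j=\mathbb E z^{\otimes j}$. Its cumulant tensors $\kappa_j$ are the symmetric tensors defined by the formal series
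$$\log\mathbb E e^{\langle\zeta,z\rangle}=\sum_{j\ge1}\langle\kappa_j,\zeta^{\otimes j}\rangle/j!.$$
We use $\|\cdot\|_F$ for the Euclidean norm of a tensor.

**Pseudo-distributions.** A pseudo-distribution of even degree $Q$ on the sphere $\mathbb S^{n-1}$ is a linear functional $\widetilde{\mathbb E}$ on polynomials in $u\in\mathbb R^n$ of degree at most $Q$. It satisfies $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}g^2\ge0$ and $\widetilde{\mathbb E}[(\|u\|_2^2-1)g]=0$ whenever the degrees allow. Actual distributions are examples. The *reweighting by $f^4$* is $\mathbb E_\nu g=\widetilde{\mathbb E}[f^4g]/\widetilde{\mathbb E}f^4$, a pseudo-distribution of degree $Q-4\deg f$. Its cumulants are defined from its moments by the same formal series.

# 3 Result for Two-Layer Networks

**Concept class and target function.** Call $\phi:\mathbb R\to[0,1]$ *sigmoidal* if it is non-decreasing and 1-Lipschitz. Biases can be absorbed into $\phi$. Our first class consists of the functions
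$$F^*(x)=\sum_i a_i\,\phi_i(\langle w_i,x\rangle),\qquad \sum_i|a_i|\le1,\quad\|w_i\|_2\le B,\tag{3.1}$$
where each $\phi_i$ is sigmoidal and unknown. Our second class consists of the functions
$$F^*(x)=\sum_i a_i\max\{\langle w_i,x\rangle+b_i,0\},\qquad \sum_i|a_i|\le1,\quad\|w_i\|_2+|b_i|\le1.\tag{3.2}$$
The number of neurons is unrestricted in both.

**Learning Process.** The learner stores a sample and predicts with Algorithm 1. The time bounds below cover one prediction.

---

**Algorithm 1** Regression on adaptive features

**Input:** $N$ labeled examples, $N-1$ unlabeled inputs, a test input $x$, and an accuracy $\varepsilon'$.

1. Let $\mu$ be the empirical distribution of all $2N$ inputs, and let $X$ be its support.
2. From $\mu$ alone, compute a linear space $V$ of functions on $X$ (Lemma 6.1 and Appendix C).
3. Let $\mathcal H=\{h:X\to[-1,1]\ \mid\ \mathbb E_\mu|h-v|\le\varepsilon'\text{ for some }v\in V\}$.
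4. Find $\widehat h\in\mathcal H$ whose training loss is within $\varepsilon'$ of the minimum. Output $F(x)=\widehat h(x)$.

---

## 3.1 Main Theorems

In the theorems, the expectation is over the sample and the test example.

**Theorem 1** (large weights). *For every $B\ge3$ and $\varepsilon\in(0,1/2]$, Algorithm 1 achieves $\mathbb E\,L(F(x),y)\le\mathsf{OPT}+\varepsilon$ for the class (3.1), with time and sample complexity*
$$\exp\Big(d^{1/2+\delta}\big(\tfrac{\log B}{\varepsilon}\big)^{O(1)}\Big).$$

**Theorem 2** (ReLU). *There is $c=c(\delta)>0$ with the following property. For every $\varepsilon\in(0,1/2]$ and $d\le\varepsilon^{-2+\delta}$, Algorithm 1 achieves $\mathbb E\,L(F(x),y)\le\mathsf{OPT}+\varepsilon$ for the class (3.2), with time and sample complexity $\exp(O(\varepsilon^{-1+c}))$.*

**Example 3.1.** For sigmoids with $B=d$ and constant $\varepsilon$, the kernel method and exhaustive search both have exponent $\widetilde O(d)$. Theorem 1 has exponent $O(d^{0.51})$. For ReLU with $1/\varepsilon\le d\le\varepsilon^{-1.99}$, neither method has an exponent below $1/\varepsilon$, and Theorem 2 saves a polynomial factor in it.

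## 3.2 Our Interpretations

**Sharpness is cheap.** The kernel method approximates an activation on its whole range, so doubling the weights doubles the degree. Our features approximate it only on average over the data. Doubling the weights then adds one level to a recursion.

**Features can be learned without labels.** The space $V$ does not depend on the labels, the loss or the activations. It adapts to the thin slabs in which the inputs accumulate, because these are the only places where polynomials fail.

# 4 Result for Deeper Networks

**Concept class and target function.** We now place an arbitrary Lipschitz function above the first layer:
$$F^*(x)=\sum_i a_i\,G_i\Big(\phi_{i,1}(\langle w_{i,1},x\rangle),\dots,\phi_{i,p}(\langle w_{i,p},x\rangle)\Big).\tag{4.1}$$
Here $\sum_i|a_i|\le1$, $\|w_{i,j}\|_2\le B$, and the $\phi_{i,j}$ are sigmoidal. Each $G_i:[0,1]^p\to[-1,1]$ is $\Gamma$-Lipschitz in the $\ell_1$ norm, with $\Gamma\ge1$. It may be computed by a network of any depth and size.

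**Theorem 3** (any depth). *For every $B\ge3$ and $\varepsilon\in(0,1/2]$, Algorithm 1 achieves $\mathbb E\,L(F(x),y)\le\mathsf{OPT}+\varepsilon$ for the class (4.1), with time and sample complexity*
$$\exp\Big(d^{1/2+\delta}\big(\tfrac{p\,\Gamma\log B}{\varepsilon}\big)^{O(1)}\Big).$$

**Corollary 4.1** (threshold networks). *Consider all Boolean functions of $p$ halfspaces on $\{\pm1\}^d$ with integer weights of magnitude at most $W$. Under every distribution of inputs and labels, they can be learned to classification error $\mathsf{OPT}+\varepsilon$ in time $\exp\big(d^{1/2+\delta}(p\log(3dW)/\varepsilon)^{O(1)}\big)$.*

# 5 Conclusion and Discussion

Sharp activations do not force exponential time in distribution-free agnostic learning. Three questions remain open.

The first is the dimension-free form of the ReLU question. At $d\approx\varepsilon^{-2}$, our exponent $\sqrt d$ meets the kernel exponent $1/\varepsilon$, and we gain nothing. The second is whether the dependence on $\log B$ can be removed while keeping the exponent near $1/2$. The third is whether gradient descent on a standard network can find features as good as ours.

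# Proof Sketch

# 6 Main Lemmas

## 6.1 Existence

All three theorems rest on the following lemma.

**Lemma 6.1** (features). *Let $\mu$ be a distribution with finite support $X$ in the unit ball, and let $\gamma\le1/3$ and $\varepsilon\le1/2$ be positive. Put $M=\exp\big(d^{1/2+\delta}(\log(1/\gamma)/\varepsilon)^{C}\big)$. In time $\mathsf{poly}(M,|X|)$ one can compute a space $V$ of functions on $X$, with $1\in V$ and $\dim V\le M$, that has the following property. For every $Z(x)=\langle w,x\rangle+b$ with $\|w\|_2\le1$, some $v\in V$ satisfies $0\le v\le1$ and*
$$\mathbb E_\mu\big[\,|v-\mathbb I_{Z>0}|\cdot\mathbb I_{|Z|\ge\gamma}\big]\le\varepsilon.$$

Because $v$ is bounded, approximators can be multiplied together. This is what allows more layers.

## 6.2 Regularity

For $t>0$, the *Fock inner product* on polynomials is defined by $\langle u^\alpha,u^\beta\rangle_t=\alpha!\,t^{-|\alpha|}\,\mathbb I_{\alpha=\beta}$.

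**Lemma 6.2** (regularity). *Let $n,J\ge2$ and $t\ge2J^2$, and let $K=\lceil C_0t\log(nt)\rceil$ for a large absolute constant $C_0$. Given a pseudo-distribution on $\mathbb S^{n-1}$ of degree at least $4K+2J$, one can compute in time $(nK)^{O(K)}$ a polynomial $f$ of degree at most $K$ such that $\|f\|_t=1$, $\widetilde{\mathbb E}f^4\ge1$, and the reweighting by $f^4$ has*
$$\|\kappa_j\|_F^2\le(2J^2/t)^{j-1}\qquad\text{for }2\le j\le J.$$

We take $f$ to be an approximate second-order stationary point of $\widetilde{\mathbb E}f^4$ on the unit sphere of the Fock norm. The second-order condition in the direction $gf$ turns out to be a Poincaré inequality for $g$. Iterating it bounds the cumulants.

## 6.3 Anti-Concentration

The bound in Lemma 6.2 is strong enough only at high orders. The next lemma lets the covariance control the remaining ones.

**Lemma 6.3** (low orders). *For every $r\ge3$ there is $C_r$ such that every bounded random vector, in any dimension, satisfies*
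$$\max_{2\le j<r}\|\kappa_j\|_F^{1/j}\le C_r\max\Big\{\|\kappa_2\|_F^{1/2},\ \max_{r\le j\le2r}\|\kappa_j\|_F^{1/j}\Big\}.$$

**Lemma 6.4** (anti-concentration). *For every $r\ge3$ and $\xi\in(0,1/2]$ there are $\Theta\ge1$ and $J\ge2r$, both at most $\xi^{-O_r(1)}$, with the following property. Let $Y$ be a bounded real random variable with variance $\sigma^2>0$ and $|\kappa_j|\le(\sigma/(2\Theta))^j$ for $r\le j\le J$. Then every interval of length $\sigma/\Theta$ contains $Y$ with probability at most $\xi$.*

## 6.4 Resolve or Shrink

Fix an error parameter $\xi\in(0,1/2]$ and use the choices in Table 1.

| Parameter | Value |
|---|---|
| $r$ | $1+\lceil1/\delta\rceil$ |
| $\Theta,\ J$ | from Lemma 6.4 |
| $\lambda$ | $\xi^3/(C_1J^2\Theta^2\sqrt d)$ |
| $t$ | $8J^2\lambda^{-r/(r-1)}\le d^{1/2+\delta/2}\xi^{-O(1)}$ |
| $\Lambda,\ \ell$ | $3\sqrt d/\xi,\ \ \xi/(8\Theta)$ |
| $S$ | $d^{1/2+\delta}\xi^{-C_2}$ |

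Table 1: Parameter choices. The constants $C_1$ and then $C_2$ are taken sufficiently large.

We always apply Lemma 6.2 with $n=d+1$ and with $2J$ in place of $J$. Since $r(j-1)\ge j(r-1)$ for $j\ge r$, it gives
$$\|\kappa_j\|_F^2\le\lambda^j\qquad\text{for }r\le j\le2J.\tag{6.1}$$

Call a finitely supported distribution on $\mathbb R^d$ *regular* if $\|x\|_2^2\le d/\xi$ on its support, its covariance is at most $I$, and $\|\kappa_j\|_F\le d^{j/4}$ for $r\le j\le2J$.

**Lemma 6.5** (list of partitions). *Let $\mu$ be regular, with support $X$. In time $e^{O(S)}\mathsf{poly}(|X|)$ one can compute $e^{O(S)}$ partitions of $X$, each into a remainder $X_0$ and at most $e^{O(S)}$ cells. For every $w$ with $\|w\|_2^2\le2/\xi$, one of these partitions satisfies both of the following.*

*(a) $\mu\{x\in X_0:\langle w,x\rangle\in I\}\le5\sqrt\xi$ for every interval $I$ of length $\ell$.*

*(b) $\sum_{\text{cells }A}\mu(A)\,\mathrm{Var}(\langle w,x\rangle\mid x\in A)\le10\xi$.*

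**Lemma 6.6** (resolve or shrink). *Let $\mu$ be any distribution with finite support $X\subset\mathbb R^d$. In time $e^{O(S)}\mathsf{poly}(|X|)$ one can compute a list of $e^{O(S)}$ weights with the following property. For every affine function $Z$ there are disjoint sublists $\mathcal R$ and $\mathcal S$, whose weights together sum to at most 1 pointwise, and polynomials $(P_\omega)_{\omega\in\mathcal R}$ of degree $\sqrt d\,\xi^{-O(1)}$, such that:*

*(a) $\mathrm{Var}_{\mu_\omega}Z\le\frac14\mathrm{Var}_\mu Z$ for all $\omega\in\mathcal S$;*

*(b) $0\le P_\omega\le1$ wherever $\omega>0$;*

*(c) $\mathbb E_\mu\big[1-\sum_{\omega\in\mathcal R\cup\mathcal S}\omega\big]+\sum_{\omega\in\mathcal R}\mathbb E_\mu\big[\omega\,|P_\omega-\mathbb I_{Z>0}|\big]\le50\sqrt\xi$.*

Applying Lemma 6.6 recursively proves Lemma 6.1.

## 6.5 Generalization

**Lemma 6.7** (generalization). *Suppose that Step 2 of Algorithm 1 always gives $\dim V\le M$, and that $\mathcal H$ always contains the restriction of every target to $X$. If $\varepsilon'\le1$ and $N\ge8M\log(5/\varepsilon')/\varepsilon'^2$, then $\mathbb E\,L(F(x),y)\le\mathsf{OPT}+6\varepsilon'$.*

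# Appendix: Complete Proofs

# A Technical Preliminaries

## A.1 Classical facts

**Moment problem** [20, Chapter 10]. Consider a linear functional on univariate polynomials of degree at most $2k$. Suppose it maps 1 to 1 and is non-negative on all $g^2$ and $(\Lambda^2-s^2)g^2$ within that degree. Then it is the expectation under some distribution on $[-\Lambda,\Lambda]$.

**Remez's inequality** [4]. If a real polynomial of degree at most $r$ is bounded by 1 on a set $E\subseteq[-1,1]$, then it is bounded by $(8/|E|)^r$ on $[-1,1]$.

**Esseen's inequality** [7]. If $I$ has length $1/\Theta$, then $\Pr[Y\in I]\le C\int_{-1}^1|\mathbb Ee^{i\Theta sY}|\,ds$.

**Approximation on $[-1,1]$** [21]. For uniform error $\xi$, a $\Gamma$-Lipschitz function needs degree $O(\Gamma/\xi)$ (Jackson). For $\tau\le1/2$, a function that is analytic and $O(1)$ on $\{|z|\le2,\ |\mathrm{Im}\,z|\le\tau\}$ needs degree $O(\tau^{-1}\log(1/(\tau\xi)))$ (Bernstein).

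**Online gradient descent** [18]. On a convex set of diameter $\Delta$, against any linear losses with gradient norms at most $G$, projected gradient descent has regret at most $\Delta G\sqrt T$ after $T$ rounds.

## A.2 Fock space

In this subsection and in B.1, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ on polynomials refer to the Fock inner product.

**Fact A.1.** *If the degrees of all monomials of $h$ lie in a finite set $A$, then, whenever the degrees allow,*
$$\widetilde{\mathbb E}[g^2h^2]\le\|h\|^2\Big(\sum_{a\in A}\frac{t^a}{a!}\Big)\widetilde{\mathbb E}g^2.$$
*In particular, $\widetilde{\mathbb E}h^4\le e^{2t}\|h\|^4$, and $h(u)^2\le e^t\|h\|^2$ on the sphere.*

*Proof.* The monomials $e_\alpha=(t^{|\alpha|}/\alpha!)^{1/2}u^\alpha$ are orthonormal, and $\sum_{|\alpha|=a}e_\alpha(u)^2=t^a\|u\|_2^{2a}/a!$. By Lagrange's identity, $\|h\|^2\sum_{|\alpha|\in A}e_\alpha^2-h^2$ is a sum of squares. Multiply it by $g^2$ and use the sphere constraint. □

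The adjoint of multiplication by $u_i$ is $\partial_i/t$. Hence the adjoint of multiplication by $g$ is $g^*=g(\partial/t)$.

**Fact A.2** (Newman and Shapiro [16]). $\displaystyle\|gf\|^2=\sum_\alpha\frac{\|(\partial^\alpha g)^*f\|^2}{\alpha!\,t^{|\alpha|}}.$

*Proof.* Leibniz's rule gives $g^*(gf)=\sum_\alpha(\partial^\alpha g)\cdot(\partial^\alpha g)^*f/(\alpha!\,t^{|\alpha|})$. Take the inner product with $f$. □

# B Proofs of the Main Lemmas

## B.1 Lemma 6.2: Regularity

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and put $\eta=2^{-K/2}$. For large $C_0$ we have $\eta\le0.005$ and $\sum_{a>K}t^a/a!\le\eta^2$.

**Step 1: A stationary point.** For orthonormal $f,h\in\mathcal P_K$, let $R(s)=\widetilde{\mathbb E}(f\cos s+h\sin s)^4$. Then
$$R'(0)=4\widetilde{\mathbb E}f^3h,\qquad R''(0)=12\widetilde{\mathbb E}f^2h^2-4\widetilde{\mathbb E}f^4.$$
By Fact A.1, $R$ is a trigonometric polynomial of degree 4 with values in $[0,e^{2t}]$. Its first three derivatives are therefore $O(e^{2t})$.

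Start from $f=1$, and climb as in the usual method for escaping saddle points [8]. One gradient and one eigenvector computation find an $h$ with $|R'(0)|>4\eta$ or $R''(0)>12\eta$, if such an $h$ exists. Choose its sign so that $R'(0)\ge0$. A step whose length is a small constant times $\eta e^{-2t}$ then increases $\widetilde{\mathbb E}f^4$ by $\Omega(\eta^3e^{-4t})$. After $O(e^{6t}\eta^{-3})$ steps we reach a unit vector $f$ with $\widetilde{\mathbb E}f^4\ge1$ and
$$|\widetilde{\mathbb E}f^3h|\le\eta,\qquad\widetilde{\mathbb E}f^2h^2\le\tfrac13\widetilde{\mathbb E}f^4+\eta\qquad\text{for all unit }h\in\mathcal P_K,\ h\perp f.\tag{B.1}$$
This takes time $(nK)^{O(K)}$.

**Step 2: Slightly higher degrees.** On $\mathcal P_{K+J}$, define the positive semidefinite form $[g,h]=\widetilde{\mathbb E}[f^2gh]/\widetilde{\mathbb E}f^4$. Note that $[f,f]=1$. If $h$ has only monomials of degree above $K$, then $h\perp f$. For such $h$, Fact A.1 gives $[h,h]\le\eta^2\|h\|^2$, because $\widetilde{\mathbb E}f^2\le(\widetilde{\mathbb E}f^4)^{1/2}\le\widetilde{\mathbb E}f^4$.

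Splitting any $h\in\mathcal P_{K+J}$ at degree $K$ and using (B.1), we obtain
$$|[f,h]|\le2\eta\|h\|,\qquad[h,h]^{1/2}\le0.6\|h\|\qquad\text{if }h\perp f.\tag{B.2}$$
Decomposing a general $h\in\mathcal P_{K+J}$ along $f$ then gives
$$|[f,h]-\langle f,h\rangle|\le2\eta\|h\|,\qquad[h,h]^{1/2}\le(1+\eta)\|h\|.\tag{B.3}$$

**Step 3: A Poincaré inequality.** Let $\nu$ be the reweighting by $f^4$. Put $\|g\|_\nu^2=\mathbb E_\nu g^2=[gf,gf]$ and
$$\mathcal E(g)=\sum_{\alpha\ne0}\frac{\|\partial^\alpha g\|_\nu^2}{\alpha!\,t^{|\alpha|}}=\sum_{a\ge1}\frac{\mathbb E_\nu\|\nabla^ag\|_F^2}{a!\,t^a}.$$
Consider $g\in\mathcal P_J$ whose coefficients are at most $(nK)^{O(J)}$. Below, $\zeta$ denotes quantities of size $\eta\,(nK)^{O(J)}$. The implied constants are absolute and do not depend on $C_0$.

Multiplication by $u_i$ has norm at most $\sqrt{(K+J)/t}$ on $\mathcal P_{K+J-1}$. So for $h=g^*f\in\mathcal P_K$, (B.3) gives
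$$\|h\|^2=\langle f,gh\rangle\le[f,gh]+2\eta\|gh\|\le[gf,h]+\zeta\|h\|.$$
By Cauchy–Schwarz and (B.3), it follows that $\|g^*f\|\le(1+\eta)\|g\|_\nu+\zeta$. Apply this to every $\partial^\alpha g$ and use Fact A.2:
$$\|gf\|\le(1+\eta)\sqrt{\|g\|_\nu^2+\mathcal E(g)}+\zeta.$$

Now suppose that $\mathbb E_\nu g=0$, that is, $[f,gf]=0$. Then $|\langle f,gf\rangle|\le2\eta\|gf\|$ by (B.3). Hence (B.2) gives $\|g\|_\nu\le(0.6+2\eta)\|gf\|$, and so
$$\|g\|_\nu\le0.62\sqrt{\|g\|_\nu^2+\mathcal E(g)}+\zeta.$$
If $\mathcal E(g)\le\|g\|_\nu^2$, this forces $\|g\|_\nu\le9\zeta$. For large $C_0$ we have $9\zeta\le t^{-J}$. We conclude that
$$\mathbb E_\nu g=0\quad\Longrightarrow\quad\|g\|_\nu^2\le\max\{\mathcal E(g),\,t^{-J}\}.\tag{B.4}$$

**Step 4: Cumulants.** Define the symmetric Appell tensors $A_j(u)$, for $j\le J$, by the formal series
$$\frac{e^{\langle y,u\rangle}}{\mathbb E_\nu e^{\langle y,u\rangle}}=\sum_j\frac{\langle A_j(u),y^{\otimes j}\rangle}{j!}.$$
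Let $T$ be a symmetric tensor of order $j\ge1$, with slices $T_i$. Comparing coefficients gives
$$\mathbb E_\nu A_j=0,\qquad\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle,\qquad\mathbb E_\nu[u_i\langle T,A_j\rangle]=\langle(\kappa_{j+1})_i,T\rangle.$$
All monomial moments of $\nu$ lie in $[-1,1]$. By induction, the order-$j$ derivatives of $1/\mathbb E_\nu e^{\langle y,u\rangle}$ at $y=0$ are at most $2^jj!$ in absolute value. So for $\|T\|_F=1$, the polynomial $\langle T,A_j\rangle$ has coefficients at most $(nJ)^{O(J)}$, and (B.4) applies to it.

Let $\beta_j=\sup_{\|T\|_F=1}\|\langle T,A_j\rangle\|_\nu^2$, so that $\beta_0=1$. Then
$$\beta_j\le\max\Big\{\sum_{a=1}^j\frac{(J^2/t)^a}{a!}\beta_{j-a},\ t^{-J}\Big\}.$$
Since $\sum_{a\ge1}2^{-a}/a!<1$, induction gives $\beta_j\le(2J^2/t)^j$. Finally, Cauchy–Schwarz gives $\|(\kappa_{j+1})_i\|_F^2\le\beta_j\,\mathbb E_\nu u_i^2$. Summing over $i$ yields $\|\kappa_{j+1}\|_F^2\le\beta_j$. ∎

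## B.2 Lemma 6.3: Low Orders

Center the vector $z$, which does not change cumulants of order at least 2. Let $z'$ be an independent copy. Put $s=\|\kappa_2\|_F^{1/2}$ and $U=\max_{2\le j\le2r}\|\kappa_j\|_F^{1/j}$, so that $s\le U$. Constants here depend only on $r$.

The tensor $m_j$ is a sum, over set partitions of $[j]$, of tensor products of cumulants. Hence $\|m_j\|_F\le CU^j$ for $j\le2r$. For $2\le j<r$, Cauchy–Schwarz gives
$$\|m_j\|_F^2=\mathbb E\langle z,z'\rangle^j\le\big(\mathbb E\langle z,z'\rangle^2\cdot\mathbb E\langle z,z'\rangle^{2j-2}\big)^{1/2}=\|m_2\|_F\|m_{2j-2}\|_F\le Cs^2U^{2j-2}.$$
Conversely, $\kappa_j$ is a fixed linear combination of tensor products of moments, and $m_1=0$. So $\|\kappa_j\|_F\le CsU^{j-1}$ for $2\le j<r$. If the maximum defining $U$ is attained at such a $j$, then $U\le Cs$. Otherwise it is attained at some $j\ge r$. ∎

## B.3 Lemma 6.4: Anti-Concentration

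Normalize $Y$ to have mean 0 and variance 1. Constants here depend only on $r$. Lemma 6.3 gives $|\kappa_j|\le C$ for $j<r$. Let
$$G(\zeta)=\exp\Big(\sum_{j=2}^J\kappa_j\zeta^j/j!\Big).$$
For $j\le J$, its $j$-th Taylor coefficient is $\mathbb EY^j/j!$. On the disc $|\zeta|\le2\Theta$, the terms with $j\ge r$ contribute at most 1 to the exponent, so $|G|\le e^{C\Theta^r}$ there. By Cauchy's estimate, the $j$-th coefficient of $G$ is at most $e^{C\Theta^r}(2\Theta)^{-j}$ for every $j$.

Take $J$ to be even and a large constant multiple of $\Theta^r$. Compare both $\mathbb Ee^{i\theta Y}$ and $G(i\theta)$ with their common Taylor polynomial of degree $J-1$. For real $|\theta|\le\Theta$ this gives
$$|\mathbb Ee^{i\theta Y}-G(i\theta)|\le3\cdot2^{-J}e^{C\Theta^r}\le e^{-\Theta}.$$

For $s\in[-1,1]$, the quantity $\log|G(i\Theta s)|$ is within 1 of a real polynomial $P(s)$ of degree less than $r$. The coefficient of $s^2$ in $P$ is $-\Theta^2/2$. Let $E=\{s\in[-1,1]:|P(s)|\le\Theta\}$. Remez's inequality gives $\Theta^2\le C(8/|E|)^r\Theta$, so $|E|\le C\Theta^{-1/r}$.

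Since $|G(i\Theta s)|\le2$, we have $P\le2$ on $[-1,1]$. So if $\Theta\ge2$, then $P<-\Theta$ outside $E$, and there $|\mathbb Ee^{i\Theta sY}|\le4e^{-\Theta}$. By Esseen's inequality, every interval of length $1/\Theta$ has probability at most $C\Theta^{-1/r}$. Choose $\Theta=(C/\xi)^r$. ∎

## B.4 Lemma 6.5: List of Partitions

Write $w=\sqrt{2/\xi}\,(u_1,\dots,u_d)$ with $u\in\mathbb S^d$. This parameterizes all $w$ in the lemma. For $z\in X-X$ we have $\sqrt{2/\xi}\,\|z\|_2\le\Lambda$.

Let $k$ be the least odd integer with $k\ge2\Lambda\Theta/\xi$, and let $T_k$ be the Chebyshev polynomial. Define the polynomial $\psi(s)=\big(\Lambda T_k(s/\Lambda)/(ks)\big)^2$. At $s=\Lambda\sin\alpha$ it equals $(\sin k\alpha/(k\sin\alpha))^2$. Hence, on $[-\Lambda,\Lambda]$,
$$0\le\psi\le1,\qquad\psi(s)\ge\tfrac12\ \text{ if }|s|\le\ell,\qquad\psi(s)\le\xi\ \text{ if }|s|\ge\tfrac{\sqrt\xi}{2\Theta}.\tag{B.5}$$
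Set $Q=4K+4J+2k$.

**Step 1: One pseudo-distribution.** Given $\widetilde{\mathbb E}$ of degree $Q$, compute $f$ and the reweighting $\nu$ by Lemma 6.2. Let $\bar w$, $\Sigma$ and $\kappa_j^w$ be the mean, covariance and cumulants of $w$ under $\nu$. By (6.1), $\|\kappa^w_j\|_F^2\le(2\lambda/\xi)^j$ for $r\le j\le J$.

Let $z=x-x'$ for independent $x,x'\sim\mu$. Its mean is zero, and each of its cumulants is zero or twice that of $\mu$. Its covariance has Frobenius norm at most $2\sqrt d$. By regularity and Lemma 6.3, its cumulant of order $j$ has norm at most $(Cd^{1/4})^j$ for all $j\le2J$. A set of size $2j$ has at most $(2j)^{2j}$ partitions, so
$$\|\mathbb Ez^{\otimes2j}\|_F\le(CJ^2\sqrt d)^j\qquad\text{for }j\le J.$$
Consequently, for $r\le j\le J$,
$$\mathbb E_z\langle\kappa_j^w,z^{\otimes j}\rangle^2=\langle\kappa_j^w\otimes\kappa_j^w,\mathbb Ez^{\otimes2j}\rangle\le\big(CJ^2\sqrt d\,\lambda/\xi\big)^j.$$

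Call $z$ *good* if $|\langle\kappa_j^w,z^{\otimes j}\rangle|\le(\sqrt\xi/(2\Theta))^j$ for all $r\le j\le J$. By Markov's inequality and the choice of $\lambda$, the probability that $z$ is not good is at most $\sum_{j\ge r}(\xi/2)^j\le\xi$.

For fixed $z$, the polynomial $\Lambda^2\|u\|_2^2-\langle w,z\rangle^2$ is a sum of squares. By the moment problem, there is an actual random variable $Y_z\in[-\Lambda,\Lambda]$ whose moments up to order $4J+2k$ are those of $\langle w,z\rangle$ under $\nu$. Its variance is $z^\top\Sigma z$, and its cumulants up to that order are $\langle\kappa_j^w,z^{\otimes j}\rangle$. Thus $\mathbb E_\nu\psi(\langle w,z\rangle)\le1$ always. Moreover, Lemma 6.4 and (B.5) give
$$\mathbb E_\nu\psi(\langle w,z\rangle)\le2\xi\qquad\text{if $z$ is good and }z^\top\Sigma z\ge\xi.\tag{B.6}$$

**Step 2: Its partition.** Start with $X_0=X$. While some $x'\in X_0$ satisfies
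$$\mu\{x\in X_0:(x-x')^\top\Sigma(x-x')<\xi\}>\xi,$$
remove this set from $X_0$. At most $1/\xi$ sets are removed. Cut each into at most $\Lambda/\sqrt\xi+1$ cells on which $\langle\bar w,x\rangle$ varies by at most $\sqrt\xi$. Pick a point $x_A$ in each cell $A$, and define
$$q_1(w)=\mathbb E_{x,x'}\big[\mathbb I_{x,x'\in X_0}\,\psi(\langle w,x-x'\rangle)\big],\qquad q_2(w)=\sum_A\mathbb E_x\big[\mathbb I_{x\in A}\langle w,x-x_A\rangle^2\big].$$

The pairs in $X_0^2$ with $z^\top\Sigma z<\xi$ have mass at most $\xi$, and so do the pairs that are not good. With (B.6), this gives $\mathbb E_\nu q_1\le4\xi$. For $x\in A$,
$$\mathbb E_\nu\langle w,x-x_A\rangle^2=(x-x_A)^\top\Sigma(x-x_A)+\langle\bar w,x-x_A\rangle^2\le5\xi,$$
so $\mathbb E_\nu q_2\le5\xi$. Therefore the polynomial $q=f^4\cdot(10\xi-q_1-q_2)$, of degree at most $Q$, satisfies
$$\widetilde{\mathbb E}q\ge\xi.\tag{B.7}$$

If $q(u)>0$ at an actual point $u\in\mathbb S^d$, then $q_1(w)$ and $q_2(w)$ are both below $10\xi$, since both are non-negative. The bound on $q_2$ is (b). If the set in (a) has mass $a$, then $q_1(w)\ge a^2/2$ by (B.5). This gives (a).

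**Step 3: Covering every $w$.** Identify a pseudo-distribution with its vector of monomial moments. These vectors form a convex set $\mathcal K\subseteq[-1,1]^{M}$ with $M=\binom{d+1+Q}{Q}$, and $\mathcal K$ contains every point mass on the sphere. Since $t,\Lambda\le Q$ and $\|f\|_t=1$, each polynomial $q$ above has a coefficient vector of norm at most $G=(dQ)^{O(Q)}$.

Run online gradient descent on $\mathcal K$. At the iterate $\widetilde{\mathbb E}_i$, construct the partition and the polynomial $q^{(i)}$ as above. Use the linear loss $\widetilde{\mathbb E}\mapsto\widetilde{\mathbb E}q^{(i)}$. By (B.7) and the regret bound, after $T=\lceil64MG^2/\xi^2\rceil$ rounds every $u\in\mathbb S^d$ satisfies
$$\frac1T\sum_{i\le T}q^{(i)}(u)\ge\xi-\frac{2\sqrt M\,G}{\sqrt T}\ge\frac{3\xi}4.$$
So $q^{(i)}(u)>0$ for some $i$, and the $i$-th partition works for this $u$. Since $Q=O(t\log(dt))$, we have $M,T\le e^{O(S)}$.

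It remains to implement the projections. The set $\mathcal K$ is a spectrahedron. Its relative interior contains the uniform distribution on the sphere, whose moments are rationals of bit length $\mathsf{poly}(d,Q)$. Hence $\mathcal K$ contains a relative ball of radius $2^{-\mathsf{poly}(M)}$. The ellipsoid method [10] then finds a point of $\mathcal K$ within $2^{-\mathsf{poly}(T)}$ of the exact projection in time $\mathsf{poly}(T)$. The resulting extra regret is absorbed by the slack above. ∎

## B.5 Lemma 6.6: Resolve or Shrink

Put the weight 1 on the list. It handles every $Z$ that is constant on $X$. For any other $Z$, scale so that $\mathrm{Var}_\mu Z=1$. Whiten $\mu$ on its affine hull, so that $\mathbb E\|x\|_2^2\le d$ and $Z=\langle w,x\rangle+b$ with $\|w\|_2=1$. The whitening does not depend on $Z$.

**Regular pieces.** Start with the weight $\rho=\mathbb I[\|x\|_2^2\le d/\xi]$, which has mass at least $1-\xi$. Lift each $x$ in its support to a point $u\in\mathbb S^d$ whose first $d$ coordinates are $\sqrt{\xi/d}\,x$. While $\mathbb E_\mu\rho>\xi$, apply Lemma 6.2 to the lift of $\mu_\rho$, output the piece $\omega=e^{-2t}f^4\rho$, and replace $\rho$ by $\rho-\omega$.

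By Fact A.1 we have $\omega\le\rho$, and by Lemma 6.2 we have $\mathbb E\omega\ge e^{-2t}\mathbb E\rho$. So there are at most $e^{2t}\log(1/\xi)+1$ pieces, and they miss mass at most $2\xi$. By (6.1), each piece has $\|\kappa_j\|_F^2\le(d\lambda/\xi)^j\le d^{j/2}$ for $r\le j\le2J$.

For each piece $\omega$, let $H=(I+\mathrm{Cov}_{\mu_\omega}x)^{1/2}$. The map $H^{-1}$ is a contraction, so it increases neither the norms of points nor those of cumulants. It also makes the covariance at most $I$. Hence the law of $H^{-1}x$ under $\mu_\omega$ is regular. Apply Lemma 6.5 to it, and list the weight $\omega\,\mathbb I_A$ for every part $A$ of every resulting partition.

**Selection.** We have $Z=\langle Hw,H^{-1}x\rangle+b$ and $\|Hw\|_2^2=1+\mathrm{Var}_{\mu_\omega}Z$. Since $\sum_\omega\mathbb E\omega\cdot\mathrm{Var}_{\mu_\omega}Z\le1$, the pieces with $\|Hw\|_2^2>2/\xi$ have total mass at most $\xi$. Discard them. In every other piece, take the partition that Lemma 6.5 provides for $Hw$.

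Put the cells on which $Z$ has variance at most $1/4$ into $\mathcal S$. By Lemma 6.5(b), the other cells make up at most a $40\xi$ fraction of the piece.

Put $\omega\,\mathbb I_{X_0}$ into $\mathcal R$. On the piece, $Z$ varies by at most $\Lambda$. If $\mathbb I_{Z>0}$ is constant there, use that constant as the polynomial. Otherwise $|Z|\le\Lambda$ on the piece. By Jackson's theorem and an affine adjustment, some polynomial $P:[-\Lambda,\Lambda]\to[0,1]$ of degree $O(\Lambda/(\ell\xi))$ is within $\xi$ of the ramp $\min\{1,\max\{0,s/\ell\}\}$. The ramp equals $\mathbb I_{s>0}$ outside $[0,\ell]$. By Lemma 6.5(a), $P(Z)$ has error at most $\xi+5\sqrt\xi$ on $X_0$, relative to the mass of the piece.

The left side of (c) is at most $3\xi+40\xi+\xi+5\sqrt\xi\le50\sqrt\xi$. ∎

## B.6 Lemma 6.1: Features

Let $R=\lceil\log_4(2/(\varepsilon\gamma^2))\rceil$ and $\xi=(\varepsilon/(100R))^2$. Build a tree of depth $R$ whose root is the weight 1. The children of a node $\omega$ are the nonzero products $\omega\omega'$, where $\omega'$ ranges over the list that Lemma 6.6 computes for $\mu_\omega$. Let $V$ be spanned by the products of a node with a monomial of degree at most the bound in that lemma. The dimension is $e^{O(RS)}$, and the time is $e^{O(RS)}\mathsf{poly}(|X|)$. Both are within the claimed bounds.

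Fix $Z$ and note that $\mathrm{Var}_\mu Z\le1$. Starting from the root, select the sublists $\mathcal R$ and $\mathcal S$, and recurse on $\mathcal S$. Define
$$v=\sum_{\omega\text{ resolved}}\omega P_\omega+\sum_{\omega\text{ shrunk, at depth }R}\omega\,\mathbb I[\mathbb E_{\mu_\omega}Z>0].$$
The weights that appear sum to at most 1, so $0\le v\le1$.

At each level, the lost mass and the errors of the resolved nodes total at most $50\sqrt\xi$. Over all levels this is $\varepsilon/2$. A shrunk node at depth $R$ has $\mathrm{Var}_{\mu_\omega}Z\le4^{-R}$. If its constant is wrong at a point with $|Z|\ge\gamma$, then $|Z-\mathbb E_{\mu_\omega}Z|\ge\gamma$. By Chebyshev's inequality, these nodes contribute at most $4^{-R}/\gamma^2\le\varepsilon/2$. ∎

## B.7 Lemma 6.7: Generalization

Subtract $L(0,y)$ from the loss, so that $|L|\le1$. Give the unlabeled inputs their unobserved labels. Let $\widehat L$ be the average loss on the labeled half, and $\widehat L'$ that on the other half, which includes the test example.

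We run all steps deterministically on the sorted inputs. Then $\widehat h$ depends on the second half only through $\mu$, and exchangeability gives $\mathbb E\,L(F(x),y)=\mathbb E\widehat L'(\widehat h)$. For every target, $\widehat L(\widehat h)\le\widehat L(F^*)+\varepsilon'$. So it suffices to show
$$\mathbb E\sup_{h\in\mathcal H}\big(\widehat L'(h)-\widehat L(h)\big)\le5\varepsilon'.$$

The $L_1(\mu)$-ball of radius 2 in $V$ has an $\varepsilon'$-net of size at most $(5/\varepsilon')^M$. Clip its elements to $[-1,1]$. Every $h\in\mathcal H$ is then within $2\varepsilon'$ of a clipped element, and replacing $h$ by that element changes $\widehat L'-\widehat L$ by at most $4\varepsilon'$.

Now swap the $i$-th examples of the two halves independently at random. This preserves the law of the sample and leaves $\mu$, and hence the net, unchanged. By Hoeffding's lemma, the expected maximum over the net is at most $2\sqrt{2M\log(5/\varepsilon')/N}\le\varepsilon'$. ∎

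# C Final Theorems

**Lemma C.1.** *Let $B\ge3$ and $\varepsilon\le1/2$. One can compute a space $V\ni1$ with $\log\dim V\le d^{1/2+\delta}(\log B/\varepsilon)^{C}$, in time polynomial in this dimension bound and $|X|$, with the following property. For every sigmoidal $\phi$ and every $\|w\|_2\le B$, some $v\in V$ with $0\le v\le1$ satisfies $\mathbb E_\mu|v-\phi(\langle w,x\rangle)|\le\varepsilon$.*

*Proof.* Let $n=\lceil3/\varepsilon\rceil$. Apply Lemma 6.1 with error $\varepsilon/3$ and $\gamma=1/(2nB)$. The function $\phi(s)$ is within $1/n$ of $\frac1n\sum_{l=0}^{n-1}\mathbb I[\phi(s)>l/n]$. Each indicator is constant or equals $\mathbb I[s>b_l]$, where $\phi(b_l)=l/n$. Since $\phi$ is 1-Lipschitz, the $b_l$ are at least $1/n$ apart. So each $x$ has $|\langle w,x\rangle-b_l|/B<\gamma$ for at most one $l$. Averaging the approximators of the indicators gives error at most $2/n+\varepsilon/3\le\varepsilon$. □

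In each proof below, we construct a space $V$ that approximates every target to within $O(\varepsilon)$ in $L_1(\mu)$. The theorem then follows from Lemma 6.7 after rescaling $\varepsilon$.

*Proof of Theorem 1.* Use Lemma C.1 and $\sum_i|a_i|\le1$. ∎

*Proof of Theorem 2.* Let $C\ge1$ be the exponent in Lemma C.1 when $\delta$ is replaced by $\delta/8$. Put $c=\delta/(16C)$ and $\tau=\varepsilon^{1-2c}$. We may assume that $\varepsilon$ is below a constant depending on $\delta$. We use the identity
$$\max\{z,0\}=\tau\log(1+e^{z/\tau})-\tau\phi_1(z/\tau)+\tau\phi_2(z/\tau),$$
where $\phi_1(s)=\log(1+e^{\min\{s,0\}})$ and $\phi_2(s)=\log2-\log(1+e^{-\max\{s,0\}})$ are sigmoidal.

The first term is analytic for $|\mathrm{Im}\,z|\le\tau$. By Bernstein's theorem, it is within $\varepsilon$ of a polynomial of degree $O(\tau^{-1}\log(1/\varepsilon))$ on $[-1,1]$. The polynomials of this degree in $x$ form a space of log-dimension $O(\varepsilon^{-1+2c}\log^2(1/\varepsilon))$.

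For the other two terms, apply Lemma C.1 with $B=1/\tau$ and error $\varepsilon/\tau=\varepsilon^{2c}$. Since $d^{1/2+\delta/8}\le\varepsilon^{-1+\delta/4}$, the log-dimension is at most $\varepsilon^{-1+\delta/8}\log^C(1/\varepsilon)$.

The sum of the two spaces has log-dimension $O(\varepsilon^{-1+c})$. It approximates every target (3.2) to within $3\varepsilon$. ∎

*Proof of Theorem 3.* Apply Lemma C.1 with error $\varepsilon/(p\Gamma)$ to obtain a space $V_0$ and approximators $v_{i,j}\in V_0$ with values in $[0,1]$. Substituting them into $G_i$ changes it by at most $\varepsilon$ in $L_1(\mu)$.

Let $n=\lceil(p\Gamma/\varepsilon)^2\rceil$. The Bernstein polynomial of $G_i$ is $s\mapsto\mathbb E\,G_i(\beta_1/n,\dots,\beta_p/n)$, where the $\beta_j\sim\mathrm{Bin}(n,s_j)$ are independent. It has total degree at most $pn$, and it is within $\Gamma p/(2\sqrt n)\le\varepsilon$ of $G_i$ on $[0,1]^p$. So the span $V$ of all products of $pn$ elements of $V_0$ approximates every target to within $2\varepsilon$. Its dimension is at most $(\dim V_0)^{pn}$. ∎

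*Proof of Corollary 4.1.* Divide the inputs by $\sqrt d$ and multiply the weights by $\sqrt d$, so that $B=3dW$ suffices. On the integers, a threshold agrees with a sigmoidal ramp. The multilinear extension of a function $\{0,1\}^p\to\{\pm1\}$ is 2-Lipschitz in the $\ell_1$ norm. Apply Theorem 3 with $L(s,y)=(1-sy)/2$, and predict the label $+1$ with probability $(1+F(x))/2$. ∎
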